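\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}

\title{Representing smooth functions as compositions of\\
logarithmically many near-identity functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in dimension $d\ge4$, logarithmically many near-identity
layers suffice to compute a smooth, orientation-preserving, bi-Lipschitz
map $h$ exactly on the unit ball. If $K$ bounds the Lipschitz constants
of $h$, $h^{-1}$ and $Dh$, and $\epsilon\le1/2$, then
$h=h_m\circ\cdots\circ h_1$ with every $h_i-\Id$ $\epsilon$-Lipschitz and
$m=O(d^3\log(dK)/\epsilon)$. The bound of Bartlett, Evans and Long is
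polynomial in $K$ and has an extra logarithmic factor in $1/\epsilon$.
For each fixed $d\ge4$, the new bound is optimal in both $K$ and
$\epsilon$. It also extends to maps whose derivative is merely
continuous. In contrast, we show that in the plane the depth must grow
polynomially with $K$.
\end{abstract}

\section{Introduction}

Residual networks \citep{He16} build a map from layers of the form
$x\mapsto x+f(x)$. If every residual $f$ has Lipschitz constant less than
one, the network is invertible, and this has made such networks a
standard tool in generative modeling \citep{Beh19}. The constraint limits
what a single layer can do, so it is natural to ask how many layers a
given map requires.

For linear maps, \citet{HM17} showed that a matrix with positive
determinant is a product of $m$ factors within $O(1/m)$ of the identity,
with a constant that is logarithmic in the extreme singular values.
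\citet{BEL18} proved a nonlinear version. Suppose that $Dh$ is
$\alpha$-Lipschitz on the ball of radius $R$, that $h^{-1}$ is
$M$-Lipschitz, and that $h(0)=0$ and $Dh(0)=I$. They wrote $h$ as a
composition of $m$ layers whose residuals have Lipschitz constant at most
$B\ln(2m)/(m-1)$, where $B$ is a polynomially bounded function of
$\alpha,R,M$ with $B\ge\alpha RM$. We know of no later improvement. The
usual lower bound, which comes from multiplying the Lipschitz constants
of the layers \citep[see, for example,][]{Lu21}, is only logarithmic in
these parameters. This leaves an exponential gap.

In this paper, we close the gap in every dimension $d\ge4$. Our main
result replaces $B\ln(2m)$ by $O(d^3\ln(dM(1+\alpha R)))$, and needs only
a bound on the scale at which $Dh$ is roughly constant.

The improvement comes from a different path between $h$ and the identity.
Shrinking the domain along straight lines makes $h$ nearly affine. On the
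image, this shrinking slides points along a family of long, tangled
curves, which is slow if the points follow the curves. We instead group
the curves into disjoint tubes, make the tubes very thin, straighten them
all at once, and slide along the straightened tubes. Each of these
operations has logarithmic cost.

We complement this with two simpler results. The factor $\ln(2m)$ can be
removed in every dimension, with the dimension-free constant $\alpha RM$.
And some restriction on the dimension in the main result is necessary: in
the plane, the constant can be of order $(\alpha RM)^{1/3}$ or larger. We
do not determine the right dependence for $d=3$; see
Section~\ref{s:discussion}.

Several other lines of work are related. \citet{Zh20} represented
Lipschitz homeomorphisms by residual networks after padding the input
with $d$ zeros; we use no extra coordinates. \citet{Ch26} described the
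minimal time needed to approximate a map by a flow as a geodesic
distance, and the cost that we estimate is a distance of this type.
Factorization into near-isometries, a weaker requirement than ours, was
studied by \citet{FH88} for spirals, by \citet{FM12} for diffeomorphisms
of spheres (without a bound on the number of factors), and by
\citet{DRS24} for bi-Lipschitz maps off a small set.

Our proof combines quantitative versions of classical devices:
fragmentation \citep{PS70}, coverings by shifted grids, straightening by
two shears \citep{Kl55}, general position with a bound on thickness
\citep[as in][]{GG12}, Dirac's belt trick, and the shortening of words by
conjugation with dilations \citep[as in][]{CF06}.

\section{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm and the corresponding
operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $B_r$ for the
closed Euclidean ball of radius $r$ about the origin. For a function $f$
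on a set $E$,
\[
  \|f\|_L:=\sup\left\{\frac{\|f(x)-f(y)\|}{\|x-y\|}:x,y\in E,\ x\ne y\right\}.
\]
If $f$ is injective, the domain of $f^{-1}$ is $f(E)$. By Kirszbraun's
theorem, a Lipschitz map between subsets of Euclidean spaces extends to
the whole space with the same constant. All constants hidden in
$O(\cdot)$, including those in exponents, are absolute. In particular,
they do not depend on $d$.

A \emph{flow} is given by an equation $\dot x=v_t(x)$ on $\R^d$,
$0\le t\le T$, together with a bound $\|v_t\|_L\le a(t)$, where $v$ and
$a$ are piecewise continuous in $t$. Its cost is $\int_0^Ta$. For
$E\subseteq\R^d$ and $f:E\to\R^d$, the \emph{cost} $\ell(f)$ is the
infimum of the costs of flows whose terminal map agrees with $f$ on $E$.
Concatenating and reversing flows gives
\[
  \ell(g\circ f)\le\ell(g)+\ell(f),\qquad \ell(f^{-1})=\ell(f).
\]
Translations have cost zero, and conjugation by a scalar dilation does
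not change the cost. By Gronwall's inequality, the terminal map $G$ of a
flow of cost $c$ satisfies $\|G-\Id\|_L\le e^c-1$. We can cut a flow into
$m$ pieces of equal cost. Hence, if $\ell(h)<c$, then for every $m$ there
are $h_i:\R^d\to\R^d$ with
\begin{equation}\label{e:cut}
  h=h_m\circ\cdots\circ h_1\ \text{ on the domain of $h$},\qquad
  \|h_i-\Id\|_L\le e^{c/m}-1.
\end{equation}

Let $K\ge2$. A map $F$ into $\R^d$, defined on a finite disjoint union of
convex bodies in $\R^d$, is \emph{$K$-regular} if it is injective and
differentiable, $\det DF>0$, and $\|F\|_L$, $\|F^{-1}\|_L$ and $\|DF\|_L$
are at most $K$.

Put $n=d-1$, and write points of $\R^d$ as $(u,y)\in\R\times\R^n$. A
\emph{$K$-slide} is a map $S(u,y)=(\phi(u,y),y)$ of $\R^d$ such that, for
all $u\ne u'$ and all $y,y'$,
\[
  \frac1K\le\frac{\phi(u,y)-\phi(u',y)}{u-u'}\le K,\qquad
  |\phi(u,y)-\phi(u,y')|\le K\|y-y'\|.
\]
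The inverse of a $K$-slide and the composition of two $K$-slides are
$K^3$-slides.

Finally, let $\Omega=[-2,2]^d$. A homeomorphism is \emph{supported} in a
set if it is the identity outside that set. Suppose that $F$ is regular
on $\Omega$, and that $G$ is a homeomorphism of $\R^d$ supported in a
compact subset of the interior of $\Omega$. Then $F_*G$ denotes the
homeomorphism that equals $F\circ G\circ F^{-1}$ on $F(\Omega)$ and the
identity elsewhere. The operation $F_*$ respects composition.

\section{Representation}

\begin{theorem}\label{t:main}
Let $d\ge4$ and $\X=B_R\subset\R^d$. Let $h:\X\to\R^d$ be injective and
continuously differentiable, and assume:
(a) Distortion: $\|h\|_L\le L$ and $\|h^{-1}\|_L\le M$;
(b) Scale: for some $r\in(0,R]$,
\[
  \|Dh(x)-Dh(y)\|\le\frac1{2M}\qquad\text{whenever }\|x-y\|\le r;
\]
(c) Orientation: $\det Dh$ is positive at some point.

Put $\kappa=d\max\{L,M,R/r\}$. Then $\ell(h)<Cd^3\ln\kappa$, where $C$ is
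an absolute constant. Consequently, for every $m\ge1$ there are
$h_1,\ldots,h_m:\R^d\to\R^d$ with $h_m\circ\cdots\circ h_1=h$ on $\X$ and
\[
  \|h_i-\Id\|_L\le\exp\left(\frac{Cd^3\ln\kappa}{m}\right)-1.
\]
For $m\ge Cd^3\ln\kappa$, this is at most $2Cd^3(\ln\kappa)/m$.
\end{theorem}

The hypotheses of \citet[Theorem~1]{BEL18}, for the Euclidean norm, imply
ours with $L=\|Dh(x_0)\|+2\alpha R$ for any $x_0\in\X$, and
$r=\min\{R,1/(2\alpha M)\}$. So all of their parameters now appear inside
one logarithm.

Notice that, by uniform continuity, (b) always holds for some $r$. If
$\|Dh(x)-Dh(y)\|\le\alpha\|x-y\|^\theta$, for instance, we can take
$r=\min\{R,(2\alpha M)^{-1/\theta}\}$. Notice also that the bound on
$h_i-\Id$ holds on all of $\R^d$, and not just on the image of $\X$ under
the earlier layers.

We derive Theorem~\ref{t:main} from the following statement, which says
that a slide remains cheap after a nonlinear change of coordinates.

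\begin{theorem}\label{t:slide}
Let $K\ge d\ge4$. If $F$ is $K$-regular on $\Omega$ and $S$ is a
$K$-slide supported in $[-1,1]^d$, then $\ell(F_*S)=O(d^3\ln K)$.
\end{theorem}

Both proofs use some elementary bounds on costs, which are established in
Appendix~\ref{a:basic}. The first is essentially the result of
\citet{HM17}.

\begin{lemma}\label{l:basic}
Let $K\ge2$.
\begin{enumerate}
\item\label{p:linear} If $A$ is a matrix with $\det A>0$, then
$\ell(A)\le\pi+\ln\max\{\|A\|,\|A^{-1}\|\}$.
\item\label{p:perturb} If $f,g:E\to\R^d$ satisfy
$\|f-g\|_L\|g^{-1}\|_L\le\epsilon<1$, then
$\ell(f\circ g^{-1})\le-\ln(1-\epsilon)$.
\item\label{p:fiber} Split the coordinates into two groups $(p,w)$, and
let $G$ be the terminal map of a flow $\dot p=0$, $\dot w=v_t(p,w)$ with
\[
  \|v_t(p,w)-v_t(p',w')\|\le a(t)\|w-w'\|+b(t)\|p-p'\|.
\]
Then $\ell(G)\le\int a+1+2\ln(1+\int b)$. In particular, a shear
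$(p,w)\mapsto(p,w+f(p))$ with $\|f\|_L\le K$ has cost $O(\ln K)$.
\item\label{p:slide} A $K$-slide has cost $O(\ln K)$. So does a map that
applies to each coordinate a function with difference quotients in
$[1/K,K]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{t:main})]
By \eqref{e:cut}, it suffices to bound $\ell(h)$. After conjugating by a
dilation, we may assume $R=1$. Since $\|Dh(x)^{-1}\|\le M$ for all $x$,
the determinant of $Dh$ is positive everywhere.

We first smooth $h$ and enlarge its domain. Put $\eta=r/4$ and
$c=1-2\eta$, let $\xi$ be uniform on $B_1$, and define
\[
  g(x)=\frac1c\,\mathbf E\,h(cx+\eta\xi),\qquad x\in B_{1+\eta}.
\]
Then $Dg(x)=\mathbf E\,Dh(cx+\eta\xi)$, so $\|g\|_L\le L$. Translating
the density of $\xi$ by $w$ changes it by at most $2d\|w\|$ in $L^1$, so
$\|Dg\|_L\le2dL/\eta$. By (b), $\|Dg(x)-Dh(cx)\|\le1/(2M)$. Comparison
with $x\mapsto h(cx)/c$ therefore shows that $g$ is injective,
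$\|g^{-1}\|_L\le2M$ and $\det Dg>0$. For $x\in B_1$ we have
$\|cx+\eta\xi-x\|\le r$, so $\|g-h\|_L\le1/(2M)$ on $B_1$.
Lemma~\ref{l:basic}(\ref{p:perturb}) gives
$\ell(h)\le\ell(g|_{B_1})+\ln2$.

After another rescaling and a translation, we may suppose that $g$ is
$K_0$-regular on $\mathcal B=\{x:\|x-e_1\|\le1\}$, with
$K_0=\kappa^{O(1)}$, and that we must bound its cost on
\[
  Z=\{x:\|x-e_1\|\le1-\eta_0\},\qquad
  \eta_0=\frac{\eta}{1+\eta}\ge\frac1{5\kappa}.
\]
Put $\lambda=1/(4K_0^2)$ and $g_\lambda(x)=g(\lambda x)$ for
$x\in\mathcal B$. We have $\|g_\lambda-\lambda Dg(0)\|_L\le2K_0\lambda^2$
and $\|(\lambda Dg(0))^{-1}\|\le K_0/\lambda$. So
Lemma~\ref{l:basic}(\ref{p:linear},\ref{p:perturb}) gives
$\ell(g_\lambda)=O(\ln\kappa)$.

It remains to pass from $g$ to $g_\lambda$. We choose coordinates in
which $x\mapsto\lambda x$ is a slide. With $a=2\ln(4/(\lambda\eta_0))$
and $b=2/\eta_0$, define
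\[
  \mu(u,y)=\zeta(u)\,\frac{2\,(1,by)}{1+b^2\|y\|^2},\qquad
  \zeta(u)=\frac1{1+e^{-au}}.
\]
If $x=(x_1,x')=\mu(u,y)$, then
\begin{equation}\label{e:chart}
  by=\frac{x'}{x_1},\qquad \zeta(u)=\frac{\|x\|^2}{2x_1},\qquad
  1-\|x-e_1\|^2=2x_1(1-\zeta(u)).
\end{equation}
Thus $\mu$ is a diffeomorphism from $\R^d$ onto the interior of
$\mathcal B$. It preserves orientation, since $D\mu(u,0)$ is a positive
diagonal matrix. On $\Omega$, the quantities $\zeta$, $1-\zeta$, $\zeta'$
and $x_1$ are at least $\kappa^{-O(1)}$. The formulas for $\mu$ and its
inverse then show that $\mu$, and hence $F=g\circ\mu$, is
$\kappa^{O(1)}$-regular on $\Omega$.

If $x\in Z$, then $\eta_0\le x_1\le2$, and \eqref{e:chart} gives
\[
  \|y\|\le1/2,\qquad u\in I_0:=\zeta^{-1}([\eta_0/2,\,1-\eta_0/4]).
\]
On $I_0$, put $\phi_0(u)=\zeta^{-1}(\lambda\zeta(u))$. By the choice of
$a$, both $I_0$ and $\phi_0(I_0)$ lie in $[-1/2,1/2]$. Extend $\phi_0$
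continuously so that it is the identity outside $(-1,1)$ and affine on
the two remaining intervals. With
$\chi(y)=\min\{1,(2-2\|y\|_\infty)_+\}$, the map
\[
  S(u,y)=\big(u+\chi(y)(\phi_0(u)-u),\,y\big)
\]
is a $\kappa^{O(1)}$-slide supported in $[-1,1]^d$, and
$\mu\circ S\circ\mu^{-1}(x)=\lambda x$ for $x\in Z$. Hence
$(F_*S)\circ g=g_\lambda$ on $Z$. By Theorem~\ref{t:slide},
$\ell(g|_Z)\le\ell(F_*S)+\ell(g_\lambda)=O(d^3\ln\kappa)$.
\end{proof}

Theorem~\ref{t:slide} rests on two lemmas. The first says that regular
maps are cheap on thin tubes. It is the essential use of the assumption
$d\ge4$, and we prove it in Section~\ref{s:tubes}. For $k\ge1$, put
\[
  J_k=\bigcup_{i=1}^k[5i-2,5i+2],\qquad J'_k=\bigcup_{i=1}^k[5i-1,5i+1].
\]

\begin{lemma}\label{l:tubes}
Let $d\ge4$ and $N\ge\max\{2^d,k\}$, and let $\Gamma$ be $N$-regular on
$J_k\times B_{1/N}\subset\R\times\R^n$. There is a $\tau$ with
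$N^{-O(1)}\le\tau\le1/N$ such that the restriction of $\Gamma$ to
$J'_k\times B_\tau$ has cost $O(d\ln N)$.
\end{lemma}

The second lemma lets us make tubes thin. In its proof, and again later,
we use shifted grids. Given a mesh $\rho$ and a dimension $q$, let
$\G_j$, for $0\le j\le q$, be the tiling of $\R^q$ by cubes of side
$\rho$ with vertices in $\rho(\Z+j/(q+1))^q$. For such a cube $Q$, let
$Q[\theta]$ consist of the points of $Q$ at distance at least
$\theta\rho$ from its boundary. Then
\begin{equation}\label{e:grid}
  \R^q=\bigcup_{j=0}^q\ \bigcup_{Q\in\G_j}Q\left[\frac1{2(q+1)}\right].
\end{equation}
Indeed, each of the $q$ coordinates of a point is at distance less than
$\rho/(2(q+1))$ from $\rho(\Z+j/(q+1))$ for at most one $j$.

We write $\exp(TV)$ for the time-$T$ map of a Lipschitz vector field $V$.

\begin{lemma}\label{l:small}
Let $K\ge d\ge4$ and $T\ge0$, and let $F$ be $K$-regular on $\Omega$.
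Consider a finite family of Lipschitz vector fields, each supported in a
compact subset of the interior of $\Omega$ of diameter at most $K^{-8}$.
Suppose that the sum $V$ of any subfamily satisfies $\|V\|_L\le2$ and
$\sup_x\|V(x)\|\le K^{-2}$, and that $\exp(TV)$ is the composition, in
any order, of the time-$T$ maps of the summands. If $\sigma$ is the
time-$T$ map of the sum of the whole family, then
$\ell(F_*\sigma)=O(d(T+\ln K))$.
\end{lemma}

\begin{proof}
Use the grids in $\R^d$ of mesh $\rho=K^{-4}$, and write
$Q^-=Q[1/(8d)]$. The image under $F$ of the support of a field has
diameter at most $K^{-7}<\rho/(8d)$. By \eqref{e:grid}, it lies in the
interior of $Q^-$ for some $j$ and $Q\in\G_j$. Assign the field to one
such cube. Fix $j$, and let $V$ be the sum of the fields assigned to
cubes of $\G_j$. Since there are $d+1$ grids, it suffices to show that
$\ell(F_*\exp(TV))=O(T+\ln K)$.

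We construct a cheap map that undoes the linear part of $F$ in all of
these cubes at once. Let $c_Q$ be the center of $Q$, and put
$\lambda=K^{-3}$. Let $\Psi_1$ apply to each coordinate the piecewise
affine function that fixes the grid points, contracts each side of $Q^-$
by $\lambda$ about its midpoint, and is affine in between. Its slopes lie
in $[\lambda,4d]$, so $\ell(\Psi_1)=O(\ln K)$ by
Lemma~\ref{l:basic}(\ref{p:slide}). It maps $Q^-$ into the ball of radius
$\lambda\rho\sqrt d/2\le\rho/(4K)$ about $c_Q$.

For each $Q\in\G_j$ that has a field assigned to it, pick
$x_Q\in F^{-1}(Q^-)$ and put $A_Q=DF(x_Q)^{-1}$. The polar decomposition
gives $A_Q=e^{Y_Q}e^{X_Q}$, with $X_Q$ symmetric, $\|X_Q\|\le\ln K$,
$Y_Q$ skew-symmetric and $\|Y_Q\|\le\pi$. The map
\[
  P(z)=\min\{\|z\|,(\rho/2-\|z\|)_+\}\,\frac z{\|z\|},\qquad P(0)=0,
\]
is $1$-Lipschitz, is the identity on $B_{\rho/4}$, and vanishes outside
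$B_{\rho/2}$. Run the field $\sum_QX_QP(x-c_Q)$ and then the field
$\sum_QY_QP(x-c_Q)$, each for unit time. The terminal map $\Psi_2$ has
cost at most $\ln K+\pi$, and equals $c_Q+A_Q(x-c_Q)$ when
$\|x-c_Q\|\le\rho/(4K)$. Thus $\Psi=\Psi_2\circ\Psi_1$ has cost
$O(\ln K)$, and
\[
  \Psi(F(x))=c_Q+\lambda A_Q(F(x)-c_Q)\qquad\text{for }x\in F^{-1}(Q^-).
\]

For these $x$ we have $\|x-x_Q\|\le K\rho\sqrt d$. So
$\hat A(x)=A_QDF(x)$ satisfies $\|\hat A\|_L\le K^2$ and
$\|\hat A(x)-I\|\le K^3\rho\sqrt d\le1/2$. Let $W$ be the pushforward of
$V$ by $\Psi\circ F$. That is, $W(\Psi(F(x)))=\lambda\hat A(x)V(x)$ for
these $x$, and $W=0$ elsewhere. This field is locally Lipschitz, and
almost everywhere the chain rule gives
\[
  \|DW\|\le\left(\tfrac32\|V\|_L+K^2\sup_x\|V(x)\|\right)
  \sup_x\|\hat A(x)^{-1}\|\le8.
\]
Hence $\|W\|_L\le8$. Since $F_*\exp(TV)=\Psi^{-1}\circ\exp(TW)\circ\Psi$,
its cost is at most $2\ell(\Psi)+8T$.
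\end{proof}

\begin{proof}[Proof (of Theorem~\ref{t:slide})]
\emph{Splitting the slide.} Use the $d$ grids $\G_0,\ldots,\G_n$ in
$\R^n$ of mesh $\delta=K^{-9}$. Let $\chi_j:\R^n\to[0,1]$ be a
$(4d/\delta)$-Lipschitz function that equals $1$ on
$\bigcup_{Q\in\G_j}Q[1/(2d)]$ and vanishes outside
$\bigcup_{Q\in\G_j}Q[1/(4d)]$. Put $\theta_{-1}=0$ and
$\theta_j=\max\{\chi_0,\ldots,\chi_j\}$. By \eqref{e:grid},
$\theta_n=1$. Since $S$ moves no point by more than $2$, the maps
\[
  S^{(j)}=(1-\theta_j(y))\,\Id+\theta_j(y)\,S,\qquad
  S_j=S^{(j)}\circ(S^{(j-1)})^{-1}
\]
are $K^{O(1)}$-slides supported in $[-1,1]^d$. We have
$S=S_n\circ\cdots\circ S_0$, so it suffices to show that
$\ell(F_*S_j)=O(d^2\ln K)$ for each $j$.

Fix $j$. Let $Q_1,\ldots,Q_k$ be the cubes of $\G_j$ that meet
$[-1,1]^n$, and let $p_1,\ldots,p_k$ be their centers. Then
$k\le(3/\delta)^n$. Because $\theta_j=\theta_{j-1}$ wherever $\chi_j=0$,
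the slide $S_j$ is supported in the union of the tubes
$[-1,1]\times Q_i[1/(4d)]$.

\emph{Straightening thinner tubes.} On $J_k\times B_{\delta/4}$, define
\[
  \iota(5i+u,z)=(u,p_i+z),\qquad |u|\le2.
\]
This map is a translation on each component. The components are at
distance at least $1$ from each other and lie in a set of diameter
$O(k)$. Their images are at distance at least $\delta/2$ from each other
and lie in $\Omega$. So $\Gamma=F\circ\iota$ is $N$-regular for some
$N=K^{O(d)}$ with $N\ge\max\{2^d,k,4/\delta\}$. Lemma~\ref{l:tubes}
provides a radius $\tau$ with $K^{-O(d)}\le\tau\le\delta/4$, and a
homeomorphism $\Phi$ of $\R^d$, such that
\begin{equation}\label{e:Phi}
  \Phi=F\circ\iota\ \text{ on }J'_k\times B_\tau,\qquad
  \ell(\Phi)=O(d^2\ln K).
\end{equation}

\emph{Squeezing the support into the thinner tubes.} On $\R^n$, define
\[
  V_i(y)=-\delta\left(\tfrac12-\|z\|_\infty\right)_+\frac z{1+\|z\|},
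  \qquad z=\frac{y-p_i}\delta.
\]
This field is supported in $Q_i$, is $(3/2)$-Lipschitz, and has norm at
most $\delta/2$. It moves points along rays towards $p_i$. Along a
trajectory in $Q_i$, the quantity $w=\|z\|_\infty$ satisfies
$\dot w\le-w(1/2-w)/(1+\sqrt d\,w)$. Put
\[
  T=\int_{\tau/(2\sqrt d)}^{1/2-1/(4d)}\frac{1+\sqrt d\,w}{w(1/2-w)}\,dw
   =O\big(\ln(1/\tau)+\sqrt d\ln d\big)=O(d\ln K).
\]
Then $\sigma_0=\exp(T\sum_iV_i)$ maps $Q_i[1/(4d)]$ into
$p_i+B_{\tau/2}$, and $\|\sigma_0^{-1}\|_L\le e^{3T/2}=K^{O(d)}$.

For integers $l$ with $|l|\le1/\delta+1$, put
$\psi_l(u)=(1-|u/\delta-l|)_+$. These functions sum to $1$ on $[-1,1]$,
and every partial sum is $(1/\delta)$-Lipschitz with values in $[0,1]$.
We check that the fields $(0,\psi_l(u)V_i(y))$ satisfy the hypotheses of
Lemma~\ref{l:small}. Their supports lie in the interior of $\Omega$ and
have diameter at most $\delta\sqrt{d+3}\le K^{-8}$. Every partial sum is
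$2$-Lipschitz and bounded by $\delta/2$. The flows preserve each set
$\{u\}\times Q_i$, and there all the fields are constant multiples of
$V_i$, so the time-$T$ maps compose as required. Hence the time-$T$ map
$\sigma$ of their sum satisfies
\begin{equation}\label{e:sigma}
  \ell(F_*\sigma)=O(d^2\ln K).
\end{equation}

\emph{Sliding.} The map $\sigma$ preserves $u$, and
$\sigma(u,y)=(u,\sigma_0(y))$ for $|u|\le1$. Writing
$S_j(u,y)=(\phi_j(u,y),y)$, we get
\[
  S'(u,y):=\sigma\circ S_j\circ\sigma^{-1}(u,y)
  =\big(\phi_j(u,\sigma_0^{-1}(y)),\,y\big).
\]
So $S'$ is a $K^{O(d)}$-slide supported in
$\iota(J'_k\times B_{\tau/2})$. Define $S''=\iota^{-1}\circ S'\circ\iota$
on $J'_k\times B_\tau$, and $S''=\Id$ elsewhere. It consists of
translated copies of the pieces of $S'$, so it too is a $K^{O(d)}$-slide,
and $\ell(S'')=O(d\ln K)$ by Lemma~\ref{l:basic}(\ref{p:slide}).

Now $F_*S'=\Phi\circ S''\circ\Phi^{-1}$. Indeed, the two sides agree on
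$\Phi(J'_k\times B_\tau)$ by \eqref{e:Phi}, and both are the identity
elsewhere. Together with \eqref{e:sigma}, this gives
\[
  \ell(F_*S_j)\le2\ell(F_*\sigma)+2\ell(\Phi)+\ell(S'')=O(d^2\ln K).
  \qedhere
\]
\end{proof}

\section{Straightening thin tubes}\label{s:tubes}

To prove Lemma~\ref{l:tubes}, we straighten the core curves with two
shears and then untwist the cross-sections. We need three tools.

The first is a covering bound. \emph{If a subset of the unit sphere of
$\R^q$ is covered by fewer than $(2\epsilon)^{1-q}$ balls of radius
$\epsilon$, then some unit vector is at distance at least $\epsilon$ from
it.} Otherwise the doubled balls would cover the sphere. Their
projections to $\R^{q-1}$ would then cover the unit ball, which has too
much volume.

The second is the dimension-free form of Whitney's extension theorem, due
to \citet{We73}; see \citet[Section~1 and Theorem~3.4]{ALM18}.
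\emph{Suppose that $E\subseteq\R^n$, $f:E\to\R$ and $G:E\to\R^n$ satisfy
\begin{equation}\label{e:whitney}
  |f(x')-f(x)-\langle G(x),x'-x\rangle|\le\Lambda\|x'-x\|^2,\qquad
  \|G(x')-G(x)\|\le\Lambda\|x'-x\|
\end{equation}
for all $x,x'\in E$. Then $f$ has a differentiable extension to $\R^n$
with $\nabla f=G$ on $E$ and $\|\nabla f\|_L=O(\Lambda)$.}

The third tool writes a path of matrices as a short product of
exponentials, however often the path winds around. We prove it in
Appendix~\ref{a:frames}.

\begin{lemma}\label{l:frames}
Let $n\ge3$ and $N\ge2^n$. Suppose that $A:[-1,1]\to\R^{n\times n}$
satisfies $\|A\|_L\le N$ and, for all $u$, $\det A(u)>0$ and
$\|A(u)\|,\|A(u)^{-1}\|\le N$. Then
\[
  A(u)=e^{Y_1(u)}\cdots e^{Y_{2n-2}(u)}e^{X(u)},
\]
where $X(u)$ is symmetric with norm at most $\ln N$, each $Y_j(u)$ is
skew-symmetric with norm at most $\pi$, and $X$ and the $Y_j$ are
$N^{O(n)}$-Lipschitz.
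\end{lemma}

\begin{proof}[Proof (of Lemma~\ref{l:tubes})]
\emph{Choosing a projection.} Let $\gamma(u)=\Gamma(u,0)$, and put
\[
  s(u,u')=\frac{\gamma(u)-\gamma(u')}{u-u'},\qquad s(u,u)=\dot\gamma(u).
\]
Then $1/N\le\|s\|\le N$. The function $s$ is $O(N)$-Lipschitz on each of
the $k^2$ squares that make up $J_k\times J_k$. On a diagonal square this
follows from $s(u,u')=\int_0^1\dot\gamma(u'+t(u-u'))\,dt$, and on the
other squares from $|u-u'|\ge1$. So for $\epsilon\le1/2$, the directions
$\pm s/\|s\|$ are covered by $O(N^6/\epsilon^2)$ balls of radius
$\epsilon$.

Because $d\ge4$, we have $(2\epsilon)^{1-d}\ge(2\epsilon)^{-3}$. The
covering bound therefore applies when $\epsilon$ is a small constant
times $N^{-6}$, and gives a unit vector at distance at least $\epsilon$
from all of these directions. After composing $\Gamma$ with a rotation,
which costs at most $\pi$, we may assume that this vector is $e_1$.
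Writing $\gamma=(\gamma_1,\beta)\in\R\times\R^n$, we obtain
\begin{equation}\label{e:proj}
  \|\beta(u)-\beta(u')\|\ge\frac{\epsilon}{\sqrt2\,N}|u-u'|,\qquad
  \|\dot\beta(u)\|\ge\frac{\epsilon}{\sqrt2\,N}
  \qquad\text{for }u,u'\in J_k.
\end{equation}

\emph{Straightening the cores.} On $E=\beta(J_k)$, define
\[
  f(\beta(u))=u-\gamma_1(u),\qquad
  G(\beta(u))=(1-\dot\gamma_1(u))\frac{\dot\beta(u)}{\|\dot\beta(u)\|^2}.
\]
Both $f(\beta(u'))-f(\beta(u))$ and
$\langle G(\beta(u)),\beta(u')-\beta(u)\rangle$ are within
$N^{O(1)}|u'-u|^2$ of $(1-\dot\gamma_1(u))(u'-u)$. This is Taylor's
theorem if $u$ and $u'$ are in the same interval, and follows from
$|u'-u|\ge1$ otherwise. Also, $G\circ\beta$ is $N^{O(1)}$-Lipschitz. By
\eqref{e:proj}, condition \eqref{e:whitney} holds with
$\Lambda=N^{O(1)}$, and we extend $f$ accordingly.

The projection of the image of $\Gamma$ to $\R^n$ lies in the interior of
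a ball of radius $O(N^2)$. On that ball $f$ is $N^{O(1)}$-Lipschitz, and
we redefine it outside the ball so that this holds globally. Extend
$\beta$ to an $N$-Lipschitz function on $\R$. The shears
\[
  \Sigma_1(u,y)=(u+f(y),y),\qquad \Sigma_2(u,y)=(u,y-\beta(u))
\]
have cost $O(\ln N)$ by Lemma~\ref{l:basic}(\ref{p:fiber}). So it
suffices to bound the cost of $H=\Sigma_2\circ\Sigma_1\circ\Gamma$.

We have $\Sigma_1(\gamma(u))=(u,\beta(u))$, and hence $H(u,0)=(u,0)$. For
a sufficiently large $N_1=N^{O(1)}$, the first coordinate of
$\Sigma_1\circ\Gamma$ maps $J'_k\times B_{1/N_1}$ into the interior of
$J_k$, where $\dot\beta$ is $N$-Lipschitz. Increasing $N_1$, we may
therefore assume that $H$ is $N_1$-regular on $J'_k\times B_{1/N_1}$ and
that $N_1\ge2N\ge32$.

\emph{Linearizing the cross-sections.} Write
$H=(H_1,H_2)\in\R\times\R^n$, and let $A(u)$ be the derivative of
$z\mapsto H_2(u,z)$ at $z=0$. The matrix $DH(u,0)$ has first column $e_1$
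and lower right block $A(u)$. So $\det A(u)>0$, and $\|A(u)\|$,
$\|A(u)^{-1}\|$ and $\|A\|_L$ are at most $N_1$. Put $\lambda=N_1^{-3}$
and, on $J'_k\times B_\lambda$, define
\[
  \tilde H(u,z)=\big(H_1(u,\lambda z),\,\lambda^{-1}H_2(u,\lambda z)\big),
  \qquad \mathcal A(u,z)=(u,A(u)z).
\]
The difference $\Delta=(\Delta_1,\Delta_2)=\tilde H-\mathcal A$
satisfies, almost everywhere,
\begin{align*}
  |\partial_u\Delta_1|&=|\partial_uH_1(u,\lambda z)-1|\le N_1\lambda^2,\\
  \|D_z\Delta_1\|&=\lambda\|(D_zH_1)(u,\lambda z)\|\le N_1\lambda,\\
  \|\partial_u\Delta_2\|&=\|\lambda^{-1}\partial_uH_2(u,\lambda z)-\dot A(u)z\|
     \le2N_1\lambda,\\
  \|D_z\Delta_2\|&=\|(D_zH_2)(u,\lambda z)-A(u)\|\le N_1\lambda^2.
\end{align*}
So $\Delta$ is $5N_1\lambda$-Lipschitz on each component. It vanishes
when $z=0$, and the components are at distance at least $3$ from each
other, so $\|\Delta\|_L\le5N_1\lambda$ on the whole domain. Moreover,
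\[
  \|z-z'\|\le N_1\|A(u)z-A(u')z'\|+N_1^2\lambda|u-u'|,
\]
which gives $\|\mathcal A^{-1}\|_L\le3N_1$. Thus
$\|\Delta\|_L\|\mathcal A^{-1}\|_L\le15/N_1\le1/2$, and
$\ell(\tilde H)\le\ell(\mathcal A)+\ln2$ by
Lemma~\ref{l:basic}(\ref{p:perturb}).

Take $\tau=\lambda^2$. The restriction of $H$ to $J'_k\times B_\tau$ is
conjugate to $\tilde H$ by the linear map $(u,z)\mapsto(u,\lambda z)$,
which has cost $O(\ln N)$. It remains to bound $\ell(\mathcal A)$.

\emph{Untwisting.} Apply Lemma~\ref{l:frames}, with $N_1$ in place of
$N$, on each interval of $J'_k$. Extend $X$ and the $Y_j$ continuously to
$\R$, affinely across the gaps and as constants on the two unbounded
intervals. Let $\Pi$ be the nearest-point projection of $\R^n$ onto
$B_1$. Run the fields
\[
  (0,X(u)\Pi(z)),\quad(0,Y_{2n-2}(u)\Pi(z)),\quad\ldots,\quad(0,Y_1(u)\Pi(z))
\]
in this order, each for unit time. A trajectory that starts in
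$J'_k\times B_\lambda$ has $\|z\|\le N_1\lambda\le1$ throughout, so the
terminal map extends $\mathcal A$. Lemma~\ref{l:basic}(\ref{p:fiber})
applies with $\int a\le\ln N_1+2\pi n$ and $\int b\le N_1^{O(n)}$. It
gives $\ell(\mathcal A)=O(d\ln N)$.
\end{proof}

\section{A dimension-free bound}

When $d\le3$, or when $d$ is large compared to $\alpha RM$, the next
theorem is the one to use. Its proof is just a sharper analysis of the
rescalings $h(ax)/a$ that were used by \citet{BEL18}.

\begin{theorem}\label{t:free}
Let $d\ge1$, and let $h:B_R\to\R^d$ be injective and differentiable, with
$\|Dh\|_L\le\alpha$, $\|h^{-1}\|_L\le M$ and $\det Dh(0)>0$. Then
\[
  \ell(h)\le\alpha RM+\pi+\ln\max\{\|Dh(0)\|,\|Dh(0)^{-1}\|\}.
\]
If $Dh(0)=I$, then for every $m$ there are $h_i:\R^d\to\R^d$ with
$h=h_m\circ\cdots\circ h_1$ on $B_R$ and $\|h_i-\Id\|_L\le\alpha RM/m$.
\end{theorem}

\begin{proof}
A translation can be absorbed into the last layer, so assume $h(0)=0$. On
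$B_R$, put $g_a(x)=h(ax)/a$ for $0<a\le1$, and $g_0(x)=Dh(0)x$. Then
$\|g_a^{-1}\|_L\le M$. Since $Dg_a(x)=Dh(ax)$, we also have
$\|g_a-g_b\|_L\le\alpha R|a-b|$. So $h_i=g_{i/m}\circ g_{(i-1)/m}^{-1}$
satisfies
\[
  \|h_i-\Id\|_L=\big\|(g_{i/m}-g_{(i-1)/m})\circ g_{(i-1)/m}^{-1}\big\|_L
  \le\frac{\alpha RM}m,
\]
and $h=h_m\circ\cdots\circ h_1\circ g_0$. Extending each $h_i-\Id$ to
$\R^d$ proves the second claim. For $m>\alpha RM$,
Lemma~\ref{l:basic}(\ref{p:perturb}) gives
$\ell(h)\le\ell(g_0)-m\ln(1-\alpha RM/m)$. Let $m\to\infty$ and use
Lemma~\ref{l:basic}(\ref{p:linear}).
\end{proof}

\section{Lower bounds on the depth}

Let $\mathcal H_d(\alpha,R,M)$ be the class of differentiable bijections
$h$ of $\R^d$ with $h(0)=0$, $Dh(0)=I$, $\|h^{-1}\|_L\le M$, and
$\|Dh\|_L\le\alpha$ on $B_R$. This is the class in
\citet[Theorem~2]{BEL18}. Let $m_d(\alpha,R,M,\epsilon)$ be the least $m$
such that every member of the class can be written on $B_R$ as
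$h_m\circ\cdots\circ h_1$, with $\|h_i-\Id\|_L\le\epsilon$ on
$h_{i-1}\circ\cdots\circ h_1(B_R)$.

The first part of the next theorem shows that Theorem~\ref{t:main} is
optimal up to a factor that depends only on $d$. The second part shows
that Theorem~\ref{t:main} fails in the plane. Its proof is a winding
argument in the spirit of \citet{FH88}.

\begin{theorem}\label{t:lower}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item If $d\ge4$, $\alpha R\ge1$ and $M\ge1$, then
\[
  \frac{\ln(M(1+\alpha R))}{3\epsilon}\le m_d(\alpha,R,M,\epsilon)
  =O\left(\frac{d^3\ln(dM(1+\alpha R))}{\epsilon}\right).
\]
The lower bound holds for all $d\ge1$.
\item For every integer $k\ge1$, there are $\alpha=O(k^2)$ and $M=O(k)$
with $m_2(\alpha,1,M,\epsilon)\ge2k/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1: The upper bound is Theorem~\ref{t:main} with $L=1+\alpha R$ and
$r=1/(2\alpha M)$. For the lower bound, take
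$h(x)=(f(x_1),x_2,\ldots,x_d)$, where $f(0)=0$ and
\[
  f'(u)=\min\{1+\alpha R,\ \max\{1/M,\ 1+\alpha u\}\}.
\]
Then $h\in\mathcal H_d(\alpha,R,M)$, $f'(R)=1+\alpha R$ and $f'(-R)=1/M$.
Each layer multiplies distances by a factor in $[1-\epsilon,1+\epsilon]$,
so
\[
  M(1+\alpha R)\le\left(\frac{1+\epsilon}{1-\epsilon}\right)^m
  \le e^{3m\epsilon}.
\]

Part 2: Identify $\R^2$ with $\mathbb C$. Fix a smooth function $\psi$
that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$, and put
$h(z)=e^{2\pi ik\psi(|z|)}z$. The inverse is obtained by replacing $k$
with $-k$, so $h\in\mathcal H_2(\alpha,1,M)$ with $\alpha=O(k^2)$ and
$M=O(k)$. Given a representation with $m$ layers and $s\in[1/2,1]$, put
$w_0(s)=s$ and
\[
  w_j(s)=h_j\circ\cdots\circ h_1(s)-h_j\circ\cdots\circ h_1(0).
\]
Then $|w_j-w_{j-1}|\le\epsilon|w_{j-1}|$. So the sum of principal
arguments $\Theta=\sum_{j=1}^m\mathrm{Arg}(w_j/w_{j-1})$ is a continuous
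function of $s$, and $|\Theta|\le m\arcsin\epsilon\le\pi m\epsilon/2$.
Since $w_m/w_0=e^{2\pi ik\psi}$, the function $\Theta-2\pi k\psi$ takes
values in $2\pi\Z$, and is therefore constant. Hence
$2\pi k=\Theta(1)-\Theta(1/2)\le\pi m\epsilon$.
\end{proof}

\section{Discussion}\label{s:discussion}

In any fixed dimension $d\ge4$, Theorem~\ref{t:main} shows that smooth
nonlinear maps need depth of the same order as linear maps with
comparable constants. The role of the dimension is visible in the twist
$h$ from Theorem~\ref{t:lower}. In the plane it needs $2k/\epsilon$
layers, but $(z,w)\mapsto(h(z),w)$ can be computed exactly on the unit
ball of $\R^4$ with $O(\ln(2k)/\epsilon)$ layers.

The result also bears on optimization. For networks with differentiable,
$\epsilon$-Lipschitz residuals, \citet{BEL18} bound the size of the
functional gradient of the quadratic loss from below, with a factor
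$(1-\epsilon)^{m-1}$. At the value of $\epsilon$ required by their
representation, this factor is at most $(2m)^{-B}$, which tends to zero
with the depth. At the value required by Theorem~\ref{t:main}, it is at
least $\kappa^{-O(d^3)}$ for all $m\ge4Cd^3\ln\kappa$. Our layers need
not be differentiable. However, mollifying their residuals preserves the
Lipschitz bound, and gives smooth networks of the same depth that
approximate $h$ uniformly. As in the earlier work, we do not bound the
number of hidden units needed to approximate a layer.

Three questions remain open. We do not know whether the factor $d^3$ can
be replaced by a constant. For $d=2$, Theorems~\ref{t:free}
and~\ref{t:lower} only place the exponent of $\alpha RM$ between $1/3$
and $1$. For $d=3$, they leave the dependence on $\alpha RM$ between
logarithmic and linear. (For $d=1$ it is logarithmic, by
Lemma~\ref{l:basic}(\ref{p:slide}).) Our proof of Lemma~\ref{l:tubes}
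does not extend to $d=3$: projections of the curves can have unavoidable
crossings, and Lemma~\ref{l:frames} fails for $n=2$.

\appendix

\section{Proof of Lemma~\ref{l:basic}}\label{a:basic}

Part~\ref{p:linear}: The polar decomposition gives $A=e^Ye^X$, where $X$
is symmetric, $\|X\|=\ln\max\{\|A\|,\|A^{-1}\|\}$, $Y$ is skew-symmetric
and $\|Y\|\le\pi$. Run the fields $Xx$ and $Yx$ for unit time each.

\medskip\noindent
Part~\ref{p:perturb}: Extend $(f-g)\circ g^{-1}$ to an
$\epsilon$-Lipschitz map $\Delta$ on $\R^d$. For $0\le t\le1$, the map
$G_t=\Id+t\Delta$ is a homeomorphism by the contraction principle, and
$\|G_t^{-1}\|_L\le1/(1-t\epsilon)$. These maps form the flow of
$v_t=\Delta\circ G_t^{-1}$, whose cost is
$\int_0^1\epsilon/(1-t\epsilon)\,dt=-\ln(1-\epsilon)$. The terminal map
$G_1$ extends $f\circ g^{-1}$.

\medskip\noindent
Part~\ref{p:fiber}: Put $c=1+\int b$ and $A(p,w)=(cp,w)$, so that
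$\ell(A)\le\ln c$. The map $A\circ G\circ A^{-1}$ is the terminal map of
the field $(0,v_t(p/c,w))$, which is $(a(t)+b(t)/c)$-Lipschitz. This
gives the bound. For a shear, take $v_t(p,w)=f(p)$ for $0\le t\le1$.

\medskip\noindent
Part~\ref{p:slide}: Put $\phi_t(u,y)=(1-t)u+t\phi(u,y)$. The maps
$(u,y)\mapsto(\phi_t(u,y),y)$, for $0\le t\le1$, form the flow of the
field $(v_t,0)$ defined by $v_t(\phi_t(u,y),y)=\phi(u,y)-u$. A difference
quotient of $v_t$ in its first argument has the form $(s-1)/(1-t+ts)$
with $s\in[1/K,K]$. This expression is increasing in $s$, so its absolute
value is at most
\[
  a(t)=\frac{K-1}{1-t+tK}+\frac{1-1/K}{1-t+t/K},\qquad\text{and}\qquad
  \int_0^1a=2\ln K.
\]
If $w=\phi_t(u,y)$ and $w'=\phi_t(u,y')$, then $|w-w'|\le K\|y-y'\|$, and
so
\[
  |v_t(w,y)-v_t(w,y')|\le|\phi(u,y)-\phi(u,y')|+a(t)|w-w'|
  \le K(1+a(t))\|y-y'\|.
\]
Now apply Part~\ref{p:fiber}. For a map that acts on each coordinate
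separately, use the same interpolation in every coordinate. The resulting
field also acts on each coordinate separately, so it is
$a(t)$-Lipschitz. \qed

\section{Proof of Lemma~\ref{l:frames}}\label{a:frames}

Put $X=\frac12\log(A^\top A)$ and $U_n=Ae^{-X}$, so that
$U_n(u)\in SO(n)$ and $\|X(u)\|\le\ln N$. On symmetric matrices with
eigenvalues at least $N^{-2}$, the logarithm is $N^2$-Lipschitz, as the
formula $\log P=\int_0^\infty\big((1+t)^{-1}I-(P+tI)^{-1}\big)\,dt$
shows. On matrices of norm at most $\ln N$, the exponential is
$N$-Lipschitz. Hence $X$ and $U_n$ are $N^{O(1)}$-Lipschitz.

Write $w\wedge f=wf^\top-fw^\top$. If $f$ is a unit vector and
$w\perp f$, then $\|w\wedge f\|=\|w\|$, and $w\mapsto e^{w\wedge f}f$ is
the exponential map of the sphere at $f$. Regard $SO(q)$ as the subgroup
of $SO(n)$ that fixes $e_{q+1},\ldots,e_n$.

Suppose that $q\ge3$ and that $U_q:[-1,1]\to SO(q)$ is
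$\Lambda_q$-Lipschitz, with $\Lambda_q\ge1$. Put $c(u)=U_q(u)e_q$ and
$\epsilon=\frac14(6\Lambda_q)^{-1/(q-2)}$. The curve $-c$ is covered by
at most $3\Lambda_q/\epsilon<(2\epsilon)^{1-q}$ balls of radius
$\epsilon$. By the covering bound of Section~\ref{s:tubes}, there is a
unit vector $f\in\R^q$ with $\|c(u)+f\|\ge\epsilon$ for all $u$.

Let $w(u)\in\R^q$ be the vector with $w(u)\perp f$, $\|w(u)\|<\pi$ and
$e^{w(u)\wedge f}f=c(u)$. At angle $\theta\le\pi-\epsilon$ from $f$, the
derivative of the inverse of the exponential map has norm
$\theta/\sin\theta=O(1/\epsilon)$. So $\|w\|_L=O(\Lambda_q/\epsilon)$.
Choose a constant skew-symmetric matrix $Z$, acting on $\R^q$, with
$\|Z\|\le\pi$ and $e^Ze_q=f$. Then
\[
  U_q(u)=e^{w(u)\wedge f}\,e^Z\,U_{q-1}(u)
\]
defines a path $U_{q-1}$ in $SO(q-1)$. The exponential is $1$-Lipschitz
on skew-symmetric matrices. So, for an absolute constant $C_0\ge1$, both
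$w\wedge f$ and $U_{q-1}$ are Lipschitz with constant
\[
  \Lambda_{q-1}=C_0\Lambda_q^{(q-1)/(q-2)}.
\]
Apply this step for $q=n,n-1,\ldots,3$. Since
$(q-2)\ln\Lambda_{q-1}=(q-1)\ln\Lambda_q+(q-2)\ln C_0$, the largest of
these constants satisfies
\[
  \ln\Lambda_2\le n\ln\Lambda_n+n^2\ln C_0=O(n\ln N).
\]

So far we have used $2n-4$ skew-symmetric exponents. The remaining factor
$U_2(u)$ is the rotation of the $(e_1,e_2)$-plane through an angle
$2\varphi(u)$, where $\varphi$ is $\Lambda_2$-Lipschitz but may be very
large. Put $w(u)=\cos\varphi(u)\,e_1+\sin\varphi(u)\,e_2$, and let
$\mathsf r_w=I-2ww^\top$ denote the reflection along a unit vector $w$.
Then
\[
  U_2(u)=\mathsf r_{w(u)}\mathsf r_{e_1}
  =(\mathsf r_{w(u)}\mathsf r_{e_3})(\mathsf r_{e_3}\mathsf r_{e_1})
  =e^{\pi\,w(u)\wedge e_3}\,e^{\pi\,e_1\wedge e_3}.
\]
These last two exponents have norm $\pi$ and are
$O(\Lambda_2)$-Lipschitz. \qed

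\end{document}
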